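# Learning Reward Machines under Bounded Noise: The Error Grows with the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward machines are inferred from imperfect rewards, and often the only thing known about the imperfection is a bound $\epsilon$ on its size. We determine how accurately an $n$-state machine can then be learned on episodes of length $H$, even when the learner chooses its episodes and receives counterexamples. For $H^3\le n\le 2^{cH}$, the best error attainable with a polynomial budget is $\Theta(\epsilon H/\log n)$. A polynomial-time algorithm attains this bound. The lower bound is unconditional and applies to every learner whose hypotheses are reward machines, however much computation it uses. The characterization extends to every noise model that specifies which observations each reward can produce. Under a standard cryptographic assumption, efficient learners with arbitrary hypotheses also suffer error $\epsilon H^{1-\eta}$, for every $\eta>0$.

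## 1 Introduction

In many reinforcement learning tasks, the reward depends on the agent's history and not only on its current state. A reward machine summarizes this history with a finite automaton [22]. If the machine is unknown, the agent can infer it by maintaining a hypothesis and revising it on counterexamples [12, 24].

Corazza, Gavran, and Neider [10] extended this approach to noisy rewards. Their algorithm SRMI is given a noise bound, such as the tolerance of a sensor. It uses a constraint solver to find a smallest machine whose mean rewards lie within that bound of the counterexample rewards. They prove convergence in the limit when each transition draws its rewards independently from a fixed distribution and a non-containment assumption holds.

A tolerance, however, limits the size of an error without making it independent or unbiased. A sensor may drift with the history, or the task may only approximately be a reward machine. The consistency constraints of SRMI remain valid in these cases, because the true machine still satisfies them. One might therefore expect that a solver, given polynomially many counterexamples, finds a machine whose error is comparable to the tolerance.

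We show that no method does. The error must grow almost linearly with the episode length, and we determine the rate up to a constant factor. For a fixed set of reward levels, the effect is abrupt. If the noise intervals around equally spaced levels are disjoint, the machine can be learned exactly. Once neighboring intervals touch, no learner with a polynomial budget has a better guarantee than a constant guess.

In summary, we 1) give a polynomial-time inference algorithm for arbitrary bounded noise, 2) prove unconditionally that its error is optimal among learners that output reward machines, for every noise model, in the range of sizes stated above, and 3) show that efficient learners cannot do much better with any other representation, assuming pseudorandom functions in $\mathsf{NC}^1$.

### 1.1 Related Work

Angluin's algorithm $L^*$ [2] learns automata from exact queries and counterexamples. Later work allows independent random errors [21], or adversarial errors whose number enters the running time [5]. Robustness has also been studied experimentally [15]. In our setting every answer may be slightly wrong.

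The closest algorithm is that of Weiss, Goldberg, and Yahav [23], who compare real-valued observations up to a tolerance. They prove consistency with the observations and progress, but no polynomial bound on the number of rounds. Our algorithm combines their comparison with the counterexample analysis of Rivest and Schapire [19]. It is a modest extension of these ideas, and our main contribution is the proof that it cannot be improved.

Teachers that announce which words do not matter appear in the learning of separating automata [9, 16]. Teachers that answer arbitrarily on such words were introduced by Blum et al. [7] for other concept classes. Corollary 2 gives an exponential lower bound for automata in that setting.

Everitt et al. [11] study corrupted Markovian rewards. Golowich, Liu, and Shetty [13] learn low-rank sequence models from approximate queries, with polynomial amplification of the error. Rohatgi et al. [20] prove $\Omega(H)$ amplification for next-token objectives under misspecification, and a subpolynomial lower bound for all efficient learners of autoregressive linear models. They also reduce amplification by processing several tokens at once, as we do. We know of no earlier lower bound on error amplification for automata learned with queries and counterexamples.

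Our lower bounds use several classical ideas: uninformative counterexamples [3], equality fingerprints in read-once programs [1], and repetition of an input to make automata simulate circuits [14, 18]. Angluin and Kharitonov [4] make queries useless by means of signatures, which cannot work for exact automata because of $L^*$. Our new ingredient is a counter that accumulates many unreliable checks, so that the noise hides the few checks that fail.

## 2 Preliminaries

A *labeled Markov decision process* (MDP) emits a label from a finite alphabet $\Sigma$ on each transition, where $|\Sigma|\ge2$. Episodes last $H$ steps, and the return is the sum of the rewards. We write $\Sigma^{\le H}$ for the nonempty words of length at most $H$ and $\lambda$ for the empty word. Logarithms are binary.

A *stochastic reward machine* [10] is a deterministic finite automaton over $\Sigma$ with a reward distribution on each transition. Expected returns depend only on the means of these distributions. We therefore regard a *machine* as an automaton with a real output on each transition, and identify it with the function that maps a word to the output of its last transition.

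For a target $f$, the *error* of a hypothesis $h$ is
$$\operatorname{err}(h)=\max_{w\in\Sigma^{\le H}}|h(w)-f(w)|.$$
The expected returns of any policy under $h$ and under $f$ differ by at most $H\operatorname{err}(h)$. Hence, in every labeled MDP over $\Sigma$, a policy that is optimal for $h$ loses at most $2H\operatorname{err}(h)$.

Our running example is *Delivery*. An episode consists of rounds, each containing an order $x\in\{0,1\}^d$ followed by a shipment $x'\in\{0,1\}^d$. The wage rises with the number of rounds in which $x'=x$. Checking a shipment exactly takes $2^d$ states. A clerk who remembers only a short random checksum of the order needs far fewer states, and is rarely fooled.

## 3 Reward machines with bounded noise

**Definition 1.** A *noise model* consists of a set $Y\subseteq\mathbb R$ of admissible mean rewards and, for each $y\in Y$, a nonempty set $N(y)\subseteq\mathbb R$ of possible observations. Two means $y,y'$ are *confusable* if $N(y)\cap N(y')\ne\emptyset$. A *chain of length $r$* is a sequence $y_0,\dots,y_r$ in $Y$ whose consecutive members are confusable. We put
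$$\Delta(r)=\sup\{|y_r-y_0| : y_0,\dots,y_r\text{ is a chain}\}.$$

The function $\Delta$ is nondecreasing, since a chain may repeat a value. It is subadditive, since a chain may be split. For *additive noise*, $Y=\mathbb R$ and $N(y)=[y-\epsilon,y+\epsilon]$, so that $\Delta(r)=2\epsilon r$.

**Definition 2.** An *instance* consists of a machine $f$ with at most $n$ states and outputs in $Y$, and a function $g$ with $g(w)\in N(f(w))$ for all $w\in\Sigma^{\le H}$. The *trace* of a word lists the values of $g$ on its nonempty prefixes. A learner knows $n$, $H$, the noise model, and a tolerance $\tau$. It has two kinds of *interaction*.

1. It may *query* a word and receive its trace.
2. It may *submit* a hypothesis $h$. A teacher accepts if $\operatorname{err}(h)\le\tau$. Otherwise the teacher returns some word $w$ with $|h(w)-f(w)|>\tau$, together with its trace.

The learner *achieves error $\tau$* if, for every instance and teacher, a submission is accepted with probability at least $2/3$. A *machine learner with budget $Q$* uses at most $Q$ interactions and submits only machines with at most $Q$ states. Its computation is unrestricted.

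This model removes the difficulty of exploration. Any episode in a known environment can be reproduced with at most $H$ queries, and the teacher points out rewards that the learner has overlooked. Procedures that keep a smallest consistent machine, as SRMI does, submit machines with at most $n$ states.

Our main result determines the best achievable error.

**Theorem 1.** *Fix $\Sigma$. For every sufficiently large constant $t$ there is $c>0$ with the following property. For every noise model and all $H\ge2$ and $H^3\le n\le 2^{cH}$, the infimum $\tau^*$ of the errors achieved by machine learners with budget $n^t$ satisfies*
$$c\,\Delta\big(\lceil H/\log n\rceil\big)\;\le\;\tau^*\;\le\;\Delta\big(\lceil H/\log n\rceil\big).$$
*For additive noise, $\tau^*=\Theta(\epsilon H/\log n)$. Moreover, for all large $n$ and every $H\ge\sqrt n$, we have $\tau^*\ge\frac12\Delta(\lfloor c\sqrt n/\log^2n\rfloor)$.*

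A single observation determines a mean up to one step of a chain. Theorem 1 says that a learned machine can only be trusted up to about $H/\log n$ steps. All proofs are in Appendix B.

## 4 Inferring reward machines

### 4.1 Baseline algorithms

One natural approach is to replay words and average their rewards. This handles independent zero-mean noise, since polynomially many replays shrink $\epsilon$ to $\epsilon/H$. It does nothing against a bias that depends on the history.

Another approach is to round the observations and run $L^*$. If the noise straddles a rounding boundary, the rounded reward is no longer a function of the target's transition. It may then require exponentially many states.

### 4.2 Tolerant inference

Write $z\approx z'$ if both observations lie in $N(y)$ for some $y\in Y$. Let $\hat y(z)$ be any mean with $z\in N(\hat y(z))$. We count both operations as single steps. For additive noise, they amount to testing $|z-z'|\le2\epsilon$ and setting $\hat y(z)=z$.

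The algorithm reads words in pieces of length $b$. At each depth $jb$, it keeps a set $U_j\subseteq\Sigma^{jb}$ of representatives and a set $E_j$ of nonempty test suffixes. Two words $u,u'$ of length $jb$ *match* if $g(ue)\approx g(u'e)$ for every $e\in E_j$.

**Algorithm 1** (parameter $1\le b\le H$).

1. Put $J=\lceil H/b\rceil-1$, $U_0=\{\lambda\}$, and $U_j=E_j=\emptyset$ for $1\le j\le J$.
2. For $j=1,\dots,J$, each $u\in U_{j-1}$, and each $x\in\Sigma^b$: if $ux$ matches some $u'\in U_j$, set $\delta(u,x)=u'$. Otherwise add $ux$ to $U_j$ and set $\delta(u,x)=ux$.
3. Submit the following machine. Its states are the pairs $(u,x)$ with $u\in\bigcup_jU_j$ and $|x|<b$, and it starts in $(\lambda,\lambda)$. On label $\ell$ it outputs $\hat y(g(ux\ell))$. It moves to $(u,x\ell)$ if $|x\ell|<b$, and to $(\delta(u,x\ell),\lambda)$ otherwise. Anything not needed on $\Sigma^{\le H}$ is set arbitrarily.
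4. Write a counterexample as $w=x_1\cdots x_jv$, with $|x_i|=b$ and $1\le|v|\le b$. Put $u_0=\lambda$, $u_i=\delta(u_{i-1},x_i)$, and
$$z_i=g(u_i\,x_{i+1}\cdots x_j\,v),\qquad 0\le i\le j.$$
Find $i$ with $z_{i-1}\not\approx z_i$, add $x_{i+1}\cdots x_jv$ to $E_i$, and return to Step 2.

**Theorem 2.** *Algorithm 1 achieves error $\Delta(\min\{\lceil H/b\rceil,\,2n-1\})$. It submits at most $Hn^2|\Sigma|^b+1$ machines, each with at most $Hn|\Sigma|^b$ states, and runs in time polynomial in $H$, $n$, and $|\Sigma|^b$.*

The observations $z_0,\dots,z_j$ lead from the observed reward of $w$ to the predicted one. If all neighbors are compatible, they give a short chain and the error is small. Otherwise they refute a transition of the hypothesis for good.

## 5 Results

We now show that the accumulation of error in Algorithm 1 is unavoidable. We use two labels, $0$ and $1$, and our targets treat every other label as $0$.

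### Hiding the target in the noise

A *test* for a set $B\subseteq\{0,1\}^D$, with width $W$ and error $p$, is a random deterministic program that reads $D$ letters from left to right and has at most $W$ states at each position. It always accepts the words in $B$, and it accepts each other word with probability at most $p$.

Fix a test, positive integers $m,K,r$ with $rK\le m$, and a chain $y_0,\dots,y_r$. Choose $z_j^*\in N(y_j)\cap N(y_{j+1})$ for $j<r$, and $z_r^*\in N(y_r)$. Define the staircase
$$\kappa(c)=\min\big\{r,\ \lfloor\max(c-m,0)/K\rfloor\big\}.$$

The *counting machine* $f$ contains independent copies $\mathcal T_0,\dots,\mathcal T_{2m}$ of the test and a counter $c$, initially $0$. It cuts its input into blocks of length $D$ and gives the current block to $\mathcal T_c$. At the end of the block it adds $2$ to the counter if the test accepts and $1$ otherwise, capping the counter at $2m$. Every transition outputs $y_{\kappa(c)}$, where $c$ is the counter after the transition. The machine has at most $(2m+1)DW$ states.

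Let $c_B(u)$ be the value that the counter would have after $u$ if the tests never erred. Define
$$g_B(u)=z^*_{\kappa(c_B(u))}.$$
This function does not depend on the random tests. A *false acceptance* is the acceptance of a block outside $B$ while the counter is below $2m$. A word is *masked* if it causes fewer than $K$ false acceptances.

**Lemma 1.** *Each fixed word is masked with probability at least $1-\binom{2m}{K}p^K$. Every nonempty prefix $u$ of a masked word satisfies $g_B(u)\in N(f(u))$. If a word consists of $m$ blocks in $B$, then $f$ maps it to $y_r$. If it consists of $m$ blocks outside $B$ and is masked, then $f$ maps all its nonempty prefixes to $y_0$.*

In Delivery, the target pays the wage computed by the clerk, while the observations show the wage for the true number of correct shipments. The two agree up to the noise on all words that the learner is likely to find. The learner thus never learns the checksums. Yet any small machine that it submits can be fooled in every round.

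### Learners that output machines

**Theorem 3.** *Let $d,m,K,r,\beta$ be positive integers with $2dm\le H$ and $rK\le m$. Let $y_0,\dots,y_r$ be a chain, and let $\tau<|y_r-y_0|/2$. Consider any learner that uses at most $T$ interactions and submits machines with fewer than $2^d$ states. There are an instance with at most $6dm2^\beta$ states and a teacher for which the probability of an accepted submission is at most*
$$T\binom{2m}{K}2^{-\beta K}.$$

Theorems 2 and 3 yield Theorem 1. The amplified error also affects the policies that a learned machine induces.

**Corollary 1.** *Consider additive noise in the range $H^3\le n\le2^{cH}$ of Theorem 1. Algorithm 1, with $b=\lceil\log n\rceil$, returns a machine whose optimal policies lose $O(\epsilon H^2/\log n)$ in every labeled MDP.*

*Conversely, take any machine learner with budget $n^t$ and $\tau\le c\epsilon H/\log n$. For some instance and teacher, the following holds with probability at least $1-1/n$. Each submitted machine has an optimal policy that loses $\Omega(\epsilon H^2/\log n)$ in some deterministic labeled MDP with $2H+1$ states.*

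For a fixed finite set of means, we obtain the exact threshold. A *component* is a connected component of the confusability relation.

**Corollary 2.** *Fix a noise model with finite $Y$, and let $\rho$ be half the largest value of $\max C-\min C$ over its components $C$. Error $\rho$ is achievable in polynomial time. For $\tau<\rho$ and $H\ge n$, every learner that submits machines of size polynomial in $n$ needs $2^{\Omega(n/\log n)}$ interactions.*

For example, take the levels $0,2\epsilon,\dots,2k\epsilon$. With any noise radius below $\epsilon$, we have $\rho=0$. At radius $\epsilon$, we have $\rho=k\epsilon$, the error of the constant guess. These intervals satisfy the non-containment assumption of [10], so that assumption does not help once independence is dropped.

Three values already give an exponential bound. Let an $n$-state automaton classify words as positive, negative, or irrelevant, and let membership queries on irrelevant words be answered arbitrarily with yes or no. Then finding a polynomial-size automaton that separates the positive from the negative words takes $2^{\Omega(n/\log n)}$ queries and counterexamples. If the teacher announces the irrelevant words, $L^*$ solves the problem.

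### Learners with arbitrary hypotheses

Theorem 3 uses the fact that hypotheses are small automata. For efficient learners, this restriction can be removed.

**Assumption 1.** There are functions $F_s:\{0,1\}^d\to\{0,1\}$, computed by circuits of depth $O(\log d)$ and fan-in two, such that no polynomial-size oracle circuit distinguishes $F_s$, for a random key $s$, from a random function with non-negligible advantage.

Naor and Reingold [17] construct such functions from the decisional Diffie–Hellman assumption and from the hardness of factoring. In the next theorem, rewards and observations are rationals with polynomially many bits.

**Theorem 4.** *Under Assumption 1, for every $0<\eta<1$ and all large $H$, no polynomial-time learner achieves an error $\tau<\frac12\Delta(\lfloor H^{1-\eta}\rfloor)$ on targets with $120H^2$ states, even if its hypotheses are arbitrary circuits.*

*The same holds for a learner that receives queries and traces of random words from a distribution $\mathcal D$, and must ensure, with probability $2/3$, only that $\Pr_{w\sim\mathcal D}[|h(w)-f(w)|>\tau]\le1/4$.*

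Both restrictions matter. Appendix A shows that, for finite $Y$, a learner with unlimited computation and a richer hypothesis class achieves error $\Delta(1)$.

## 6 Conclusion

We determined the accuracy with which reward machines can be learned when only the extent of the noise is known. The error is amplified by a factor of order $H/\log n$, and neither constraint solving nor efficient use of another representation removes the amplification. Independent noise, which can be averaged, therefore differs sharply from a bias of the same size.

Theorem 1 is tight when the target has at least $H^3$ states. For episodes much longer than the size of the machine, our bounds on the amplification are $\sqrt n/\log^2n$ and $n$, up to constants. We leave this gap open.

## A Additional results

The following application of the sampled halving method [8] shows that the observations do contain enough information to avoid amplification.

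**Proposition 1.** *Let $Y$ be finite and $n\ge16$. With unlimited computation, error $\Delta(1)$ is achievable with $O(n^2|\Sigma|\log(n|Y|))$ submissions. Each submission is the pointwise median of $O(1+H\log|\Sigma|/\log n)$ machines with $n$ states.*

*Proof.* Let $\mathcal V$ be the set of machines $f'$ on $n$ fixed states, with outputs in $Y$, such that $g(w)\in N(f'(w))$ for all words seen so far. It always contains the target, and initially $|\mathcal V|\le(n|Y|)^{n|\Sigma|}$.

Draw an odd number $k$ of members independently and uniformly, and let $h$ be their median. Fix a word $w$. Call a member *high* if fewer than $|\mathcal V|/n$ members have at least its value on $w$. Fewer than $|\mathcal V|/n$ members are high. The median is the value of a high member only if at least $k/2$ samples are high, which has probability at most $2^kn^{-k/2}\le n^{-k/4}$. The same holds for low values.

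There are at most $2|\Sigma|^H$ words. For the stated $k$, some choice of $h$ therefore has, on every word $w$, at least $|\mathcal V|/n$ members with value at least $h(w)$ and at least $|\mathcal V|/n$ with value at most $h(w)$. Submit this $h$.

A member that survives a counterexample $w$ has a value confusable with $f(w)$, hence within $\Delta(1)$ of it. Since $|h(w)-f(w)|>\Delta(1)$, at least a $1/n$ fraction of $\mathcal V$ is removed. The bound follows. ∎

## B Proofs

### B.1 Proof of Theorem 2

**Representatives.** Suppose two words of length $jb$ reach the same state of the target. For each $e\in E_j$, their extensions by $e$ have the same mean, so the two words match. A word enters $U_j$ only if it matches no current member. Since $E_j$ only grows, it never matches one later. The members of $U_j$ therefore reach distinct states, and $|U_j|\le n$. This gives the bound on the size of the hypotheses.

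**Step 4 finds an index.** By construction, $z_0=g(w)$ and $h(w)=\hat y(z_j)$. Suppose that $z_{i-1}\approx z_i$ for all $i$, and choose $y_i\in Y$ with $z_{i-1},z_i\in N(y_i)$. Then
$$f(w),\ y_1,\ \dots,\ y_j,\ h(w)$$
is a chain, because its consecutive members share the observations $z_0,\dots,z_j$. Its length is $j+1\le\lceil H/b\rceil$.

For the second bound, let $f_i=f(u_ix_{i+1}\cdots x_jv)$. These words end in the same letter, so the $f_i$ take at most $n$ values. Each triple $f_{i-1},y_i,f_i$ is a chain. Deleting loops from $f_0,\dots,f_j$ leaves a chain of length at most $2(n-1)$ from $f_0=f(w)$ to $f_j$. Finally, $f_j$ is confusable with $h(w)$.

Thus $|h(w)-f(w)|\le\Delta(\min\{\lceil H/b\rceil,2n-1\})$, which contradicts the fact that $w$ is a counterexample.

**Progress.** Before Step 4, the words $u_{i-1}x_i$ and $u_i$ match. The new suffix gives them the observations $z_{i-1}\not\approx z_i$, so they never match again. Each counterexample therefore eliminates a new triple in $U_{i-1}\times\Sigma^b\times U_i$ for some $i$. There are at most $Jn^2|\Sigma|^b$ such triples.

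Each round adds one suffix, so all tables have polynomial size. A suffix in $E_i$ has length at most $H-ib$, so all queries lie in $\Sigma^{\le H}$. ∎

### B.2 Proof of Lemma 1

The counter increases with every block until it reaches $2m$. Hence only the first $2m$ blocks can be false acceptances, and each copy $\mathcal T_c$ with $c<2m$ receives at most one block.

Condition on the verdicts for all earlier blocks. They determine the current counter $c$, and if $c<2m$ they involve only copies with smaller indices. The current block is therefore a false acceptance with conditional probability at most $p$. Any $K$ specified blocks are all false acceptances with probability at most $p^K$. A union bound gives the first claim.

Blocks in $B$ are always accepted. So on each prefix $u$ of a masked word, the counter $c(u)$ satisfies
$$c_B(u)\le c(u)<c_B(u)+K.$$
With $j=\kappa(c_B(u))$, it follows that $\kappa(c(u))=j$, or that $j<r$ and $\kappa(c(u))=j+1$. In both cases, $g_B(u)=z_j^*\in N(f(u))$.

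After $m$ blocks in $B$, the counter is $2m$, and $\kappa(2m)=r$ because $rK\le m$. Along a masked word of $m$ blocks outside $B$, the counter stays below $m+K$, where $\kappa$ vanishes. ∎

### B.3 Proof of Theorem 3

**The target.** Let $D=2d$ and $B=\{xx:x\in\{0,1\}^d\}$. The test draws a uniform matrix $R\in\mathbb F_2^{\beta\times d}$ and accepts a block $xx'$ if $R(x+x')=0$. It computes this vector letter by letter in a register of $\beta$ bits. If $x\ne x'$, the vector is uniform. The test thus has width $2^\beta$ and error $2^{-\beta}$. The counting machine $f$ has at most $(2m+1)2d\,2^\beta\le6dm2^\beta$ states.

**Two words for each hypothesis.** Let $h$ have fewer than $2^d$ states. We build words $w^+$ and $w^-$, one block at a time, so that they lead $h$ to the same state after every block.

From the current common state, two distinct words $x,x'\in\{0,1\}^d$ lead to the same state. Name them so that the outputs of $h$ along $x'$ sum to at least those along $x$. Append $xx$ to $w^+$ and $x'x$ to $w^-$. After $m$ blocks, the following hold.

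- All blocks of $w^+$ lie in $B$, and no block of $w^-$ does.
- We have $h(w^+)=h(w^-)$, since both runs end with the same transition.
- The return of $w^-$ under $h$ is at least that of $w^+$.

Fix one rule for this construction, so that the two words depend on $h$ alone.

**An ideal interaction.** Compute all traces from $g_B$. Answer a submission $h$ with $w^+$ if $|h(w^+)-y_r|>\tau$, and with $w^-$ otherwise. In the second case $|h(w^-)-y_0|>\tau$, because $|y_r-y_0|>2\tau$.

This interaction is independent of the tests. Let $\mathcal E$ be the event that every queried word, and the word $w^-$ of every submission, is masked. The words $w^+$ are always masked. Conditioning on the learner's coins and applying Lemma 1 gives
$$\Pr[\neg\mathcal E]\le T\binom{2m}K2^{-\beta K}.$$
Fix tests for which this bound holds over the learner's coins alone.

**The real interaction.** Put $g(u)=g_B(u)$ whenever $g_B(u)\in N(f(u))$, and choose any element of $N(f(u))$ otherwise. Then $(f,g)$ is an instance. Let the teacher return the ideal word whenever it is a true counterexample, and give any legal answer otherwise.

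On $\mathcal E$, Lemma 1 shows that all ideal traces are traces of $g$, that $f(w^+)=y_r$, and that $f(w^-)=y_0$. By induction over the interactions, the real and ideal interactions coincide on $\mathcal E$. In particular, no submission is accepted. ∎

### B.4 Proof of Theorem 1

Taking $c$ small forces $n$ and $H/\log n$ to exceed any given constant in the range $H^3\le n\le2^{cH}$.

For the upper bound, apply Theorem 2 with $b=\lceil\log n\rceil$. Since $H\le n$ and $\Sigma$ is fixed, the budget is a fixed power of $n$.

For the lower bound, put
$$d=\lfloor t\log n\rfloor+1,\quad \beta=\lfloor\tfrac12\log n\rfloor,\quad m=\lfloor H/(2d)\rfloor,\quad K=\lceil7(t+1)\rceil,\quad r=\lfloor m/K\rfloor.$$
Then $2^d>n^t$, and the target has at most $3H\sqrt n\le3n^{5/6}\le n$ states. Moreover,
$$2m2^{-\beta}\le 2H/\sqrt n\le2n^{-1/6}\le n^{-1/7}.$$
With $T=n^t$, the probability in Theorem 3 is at most $n^tn^{-K/7}\le1/n$.

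For each $\tau<\Delta(r)/2$ there is a chain with $|y_r-y_0|>2\tau$. Hence $\tau^*\ge\Delta(r)/2$. Since $r\ge1$ and $r=\Omega_t(H/\log n)$, subadditivity gives $\Delta(\lceil H/\log n\rceil)=O_t(\Delta(r))$.

For the last statement, keep $d$ and $\beta$, and put
$$m=\lfloor\sqrt n/(8d)\rfloor,\qquad K=\lceil(t+1)\log n\rceil,\qquad r=\lfloor m/K\rfloor.$$
Then $2dm\le H$, the target has at most $3n/4$ states, and $2m2^{-\beta}\le1/2$. The probability in Theorem 3 is again at most $1/n$, and $r=\Omega_t(\sqrt n/\log^2n)$. ∎

### B.5 Proofs of Corollaries 1 and 2

**Corollary 1.** The upper bound is $2H$ times the error in Theorem 2.

For the lower bound, use the first set of parameters in B.4, but with $r=\lfloor m/(2K)\rfloor$ and $y_j=2\epsilon j$. For small $c$ we have $\tau<\epsilon r$. Work on the event $\mathcal E$ of B.3, and let $h$ be a submitted machine.

Pad its words $w^+$ and $w^-$ with zeros to length $H$. This completes no further block and preserves the comparison of their returns under $h$. Take the deterministic MDP in which the first action selects one of two paths, labeled by these words. Selecting $w^-$ is optimal for $h$.

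The true return of $w^-$ is zero. Along $w^+$, the counter is at least $3m/2$ from the end of block $\lceil3m/4\rceil$ onward, so each later step pays $2\epsilon r$. All other rewards are nonnegative. The loss is at least $2d\lfloor m/4\rfloor\cdot2\epsilon r=\Omega(\epsilon H^2/\log n)$. ∎

**Corollary 2.** Run Algorithm 1 with $b=1$, but output the midpoint $(\max C+\min C)/2$ of the component $C$ containing $\hat y(z)$. If Step 4 found no index, the chain in B.1 would place $f(w)$ in this component, and the error on $w$ would be at most $\rho$. The rest of the analysis is unchanged.

For the lower bound, fix a chain, of constant length $r$, between the extremes of a widest component. Choose $d=O(\log n)$ so that $2^d$ exceeds the hypothesis size, and put
$$\beta=3r,\qquad m=\lfloor n/(6d2^{\beta})\rfloor,\qquad K=\lfloor m/r\rfloor.$$
Then $2dm\le n\le H$, the target has at most $n$ states, and
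$$\binom{2m}K2^{-\beta K}\le4^m\,2^{-3(m-r)}=2^{3r-m}.$$
Theorem 3 gives $T=2^{\Omega(n/\log n)}$.

For the statement on separating automata, take $Y=\{0,1,2\}$ with $N(0)=\{0\}$, $N(1)=\{0,2\}$, and $N(2)=\{2\}$. The values $0,1,2$ stand for negative, irrelevant, and positive. On $\mathcal E$, the teacher of B.3 returns only misclassified words with mean $0$ or $2$. The proof therefore also applies when nothing is required of the hypothesis on irrelevant words. ∎

### B.6 Proof of Theorem 4

**The target.** By Barrington's theorem [6], there is an integer $a\ge1$ such that every $F_s$ is computed by a branching program of width five with $q=d^a$ instructions. Each instruction updates the state according to one specified input bit. Put
$$d=\lfloor H^{\eta/(a+2)}\rfloor,\quad D=qd,\quad m=\lfloor H/D\rfloor,\quad K=d,\quad r=\lfloor H^{1-\eta}\rfloor.$$
Then $rKD\le H$, so $rK\le m$. Choose $\beta$ with $4H\le2^\beta<8H$, and choose a chain with $|y_r-y_0|>2\tau$.

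Let $B=\{x^q:F_s(x)=1\}$, where $x^q$ denotes $q$ copies of $x\in\{0,1\}^d$. On a block $x_1\cdots x_q$, the test does two things in parallel.

1. It computes $\sum_{j=2}^qR_j(x_j+x_1)$, for independent uniform matrices $R_j\in\mathbb F_2^{\beta\times d}$. This is a linear function of the block, so a register of $\beta$ bits suffices.
2. It runs the branching program, executing instruction $j$ on the appropriate bit of $x_j$.

The test accepts if the sum is zero and the program accepts. On a block of identical copies, its verdict is correct. On any other block, the sum is uniform. The test therefore has width $5\cdot2^\beta$ and error $2^{-\beta}$.

The counting machine $f$ has at most $3H\cdot40H=120H^2$ states. By Lemma 1, each fixed word is masked except with probability $(2m2^{-\beta})^K\le2^{-d}$. Define $g$ from $g_B$ as in B.3.

Let $w_x=x^{qm}$, and let $\mathcal D$ be the law of $w_x$ for uniform $x$. These words cause no false acceptance. Thus $f(w_x)=y_r$ if $F_s(x)=1$, and $f(w_x)=y_0$ otherwise.

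**The distinguisher.** Suppose a polynomial-time learner succeeds for infinitely many $H$. Note that $H$ is polynomial in $d$. Given an oracle $F$, define $B$ using $F$ in place of $F_s$, and run the learner up to its time bound. The chain, the values $z_j^*$, and $\tau$ are hard-wired. Compute every trace from $g_B$, which takes at most $H$ oracle calls.

Whenever the learner submits or outputs a hypothesis $h$, draw $d$ fresh uniform points $x$. Call $x$ *missed* if $h(w_x)$ differs by more than $\tau$ from $y_r$ when $F(x)=1$, or from $y_0$ when $F(x)=0$. If fewer than $d/3$ points are missed, stop and answer "pseudorandom". Otherwise, if $h$ was a submission, return a missed word $w_x$ as the counterexample. If the run ends without stopping in this way, answer "random".

**Case $F=F_s$.** Given $s$, the simulation is independent of the matrices in the tests. Hence all words that it handles are masked, except with probability $\operatorname{poly}(d)2^{-d}$. Outside this event, the simulation coincides, until it stops, with a legal interaction on the instance $(f,g)$.

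The learner's guarantee holds for every instance and teacher, and so also for this random choice of them. With probability at least $2/3-o(1)$, the simulation therefore either stops early or reaches a hypothesis that errs on at most a quarter of $\mathcal D$. By Hoeffding's inequality, such a hypothesis has fewer than $d/3$ misses with probability $1-o(1)$. The answer is "pseudorandom" with probability at least $2/3-o(1)$.

**Case $F$ random.** Except with probability $\operatorname{poly}(d)2^{-d}$, all sampled points are distinct and have not been queried before. Their values are then independent fair bits, independent of the hypothesis being tested. No prediction is within $\tau$ of both $y_0$ and $y_r$, so the points are missed independently, each with probability at least $1/2$.

By Hoeffding's inequality, each hypothesis passes with probability at most $e^{-d/18}$. There are polynomially many hypotheses, so the answer is "pseudorandom" with probability $o(1)$.

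The distinguisher has constant advantage for infinitely many $d$, which contradicts Assumption 1. ∎
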